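# Learning Lifted Action Models From Pixel Traces of Multi-Cell Objects in Regular Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a learner watches a video game and must produce a lifted model of it. The states are colored cells, the actions are labels without arguments, and an object may cover any number of cells. The traces then omit two things: which cells form an object, and where each cell goes. Jansen, Gösgens, and Geffner (2025) ask whether lifted model learning extends to this setting. We give a positive answer for deterministic games with bounded speeds and no occlusion, whose rules are recursive axioms and ordered defaults of fixed width over colors and velocities. The motion of each moving color must be *regular*. This means that its cells appear or vanish only away from that color in the other frame, and that where its bodies come close with different velocities, only two velocities are involved, the bodies are thick, and they do not pass through each other. We prove that a regular motion is determined by two binary images and can be computed in one sweep. This yields a polynomial-time learner that mispredicts polynomially many frames in total, independently of the screen size and of the number, sizes, and shapes of the objects. If one-way functions exist, dropping any one of the four regularity conditions rules out such a learner.

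## 1 Introduction

Lifted action models are attractive because a model learned on one instance applies to larger ones. The algorithms that learn them with guarantees, however, need traces in which the objects are already identified. SIFT reads the objects from the action arguments (Gösgens, Jansen, and Geffner 2025). SYNTH needs fewer arguments, and recovers the others from a relational state (Jansen, Gösgens, and Geffner 2025). The latter paper closes by asking about deterministic Atari-like games, where actions have no arguments and only cell colors are seen. It points to objects that span many cells as the difficulty, and suggests that axioms and partial observability will be needed.

Two problems arise. The first concerns the language. Pushing a box of arbitrary shape changes an unbounded number of atoms, and the push may be blocked by a wall at the far end of the box. Recursive axioms can express this: a cell that moves drags its neighbors along.

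The second problem is that such axioms speak about motion, which is not observed. The interior of a moving box does not change color, and two boxes of the same color that touch show no boundary. Even two cells can be ambiguous: if $\{(0,0),(1,1)\}$ becomes $\{(1,0),(0,1)\}$, the cells may have moved horizontally or vertically.

We show that this ambiguity is a computational barrier to learning, and that objects which span many cells can remove it. There are three results.

1. **Recovering motion (Theorem 1).** Let the cells of a binary image move by at most $s$ in each coordinate. Suppose that cells appear or vanish only away from the other image, and that wherever different velocities meet there are two of them, carried by solid bodies of thickness $4s+1$. Then the two images determine the velocity of every cell, and one sweep computes it. No texture, segmentation, or list of shapes is needed. Bodies may touch, and may be thin away from contacts.

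2. **Learning (Theorem 2).** Consider deterministic games without occlusion whose motions meet these conditions, and whose rules are axioms and defaults of fixed width over colors and velocities. These games can be learned from frames and action labels in polynomial time. The total number of mispredicted frames, over any sequence of traces from instances of any size, is polynomial in the size of the game description.

3. **Hardness (Theorem 3).** If one-way functions exist, none of the four conditions can be dropped. Learning becomes hard with three velocities at a contact instead of two, or with thickness $s$ instead of $4s+1$. At unit speed, with the other conditions in place, the problem is thus hard for single cells and tractable for unions of $5\times5$ squares.

After the related work and background, we define the language and the learning task. We then present the algorithm and its properties, and analyze the conditions one by one.

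## 2 Related Work

**Learning from symbolic traces.** SIFT invents predicates from full action traces, and SYNTH recovers missing arguments from states. SYNTH+ combines the two and is complete under conditions that include acyclic dependencies (Gösgens, Jansen, and Geffner 2026). In all three, the objects are given and an action changes a bounded number of atoms. Object-oriented MDPs have polynomial learning guarantees, also with given objects and attributes (Diuk, Cohen, and Littman 2008), and schema networks start from parsed entities (Kansky et al. 2017). Inoue, Ribeiro, and Sakama (2014) learn logic programs from transitions in which all atoms are observed.

**Learning from images.** Symbolic and object-centric models have been learned from images by several systems (Evans et al. 2021; Asai et al. 2022; Heins et al. 2025; Xi, Gould, and Thiébaux 2026; Ajith and Chamzas 2026), without polynomial bounds on time and errors. Misra et al. (2021) prove guarantees for factored latent states when each part of the observation comes from one fixed factor, which fails when different objects visit the same cell. We know of no earlier polynomial guarantee for learning recursive lifted dynamics from the pixels of touching objects with unknown shapes.

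**Motion correspondence.** The ambiguity of image motion is classical. It is usually resolved by preferring short or smooth displacements, or by fitting layers (Ullman 1979; Horn and Schunck 1981; Wang and Adelson 1994). Tsao and Tsao (2021) give a geometric theory of segmentation and tracking for textured surfaces. The two-cell example above is the well-known motion quartet (see Ramachandran and Anstis 1983). Theorem 1 differs in giving exact, worst-case recovery for untextured discrete images.

**Techniques.** Our rule learner adapts elimination (Valiant 1984) and the demotion algorithm for decision lists (Helmbold, Sloan, and Warmuth 1990; Blum 1998) to recursive rules. The value of seeing hidden variables in hindsight is studied by Lee et al. (2023), who assume such access, while we derive it from geometry. The use of pseudorandom functions to rule out learning is due to Valiant (1984) and Goldreich, Goldwasser, and Micali (1986).

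## 3 Background: STRIPS+ and Motions

A STRIPS+ action schema has explicit arguments, which are shown in the traces, and implicit arguments, whose values are fixed uniquely by the precondition. SYNTH assumes that preconditions are *stratified*, so that the implicit arguments can be found one at a time. In our setting, the cell velocities play the role of implicit arguments. Their number is unbounded, but they too will be found one at a time.

A *cell* is a point $p=(p_1,p_2)$ of $\mathbb Z^2$. We write $e_1,e_2$ for the unit vectors and $[a,b]$ for integer intervals. Distances are measured in the maximum norm $\|\cdot\|$, and $V_s=\{v\in\mathbb Z^2:\|v\|\le s\}$.

**Definition 1.** Let $F,G$ be finite sets of cells and let $s\ge1$ be an integer. A *motion of speed $s$* from $F$ to $G$ is a map $\varphi:F^\circ\to V_s$, with $F^\circ\subseteq F$, such that $p\mapsto p+\varphi(p)$ is an injection into $G$. We call $\varphi(p)$ the *velocity* of $p$, and $p$ the *source* of $p+\varphi(p)$. The cells of $F\setminus F^\circ$ *vanish*, and the cells of $G$ without a source *appear*.

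## 4 Grid Domains

A grid domain has a set $C$ of colors and a set $\mathcal A$ of action labels. Some colors $\kappa$ are *mobile*, each with a speed $s_\kappa\le s$. The others are *scenery*, which has no velocities but can be repainted by the rules. A *frame* on a rectangular screen $\Omega$ gives the set $F_\kappa\subseteq\Omega$ of cells of each color. Uncolored cells are background. Frames are observed in full, so nothing is occluded.

There are two kinds of predicates.

- The *state predicates* are $\kappa(x)$ for each color, $\mathit{do}_\alpha$ for each action label, the comparisons "$x$ is left of $y$" and "$x$ is below $y$", and $\mathit{last}_{\kappa,v}(x)$, which says that the $\kappa$-cell at $x$ has just arrived with velocity $v$.
- The *event predicates* are $\mathit{next}_\kappa(x)$, which says that $x$ has color $\kappa$ in the next frame, and $\mathit{move}_{\kappa,v}(x)$, which says that the $\kappa$-cell at $x$ moves with velocity $v$.

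The predicates $\mathit{last}_{\kappa,v}$ and $\mathit{move}_{\kappa,v}$ exist for mobile $\kappa$ and $v\in V_{s_\kappa}$, and are never observed.

A *term* is $x+u$ for a variable $x$ and an offset $u$ with $\|u\|\le r$. A *rule* is an implication whose body is a conjunction of literals and whose head is an event literal. It has *width* $w$ if it has at most $w$ literals and $w$ variables. Its ground instances are those that put all its terms on the screen.

**Definition 2.** A *grid domain* consists of the vocabulary above, a set of rules called *axioms*, a list of rules $d_1,\dots,d_m$ called *defaults*, and a set of legal instances. The bodies of defaults contain only state literals. An *instance* is a screen with an initial frame, in which all $\mathit{last}$ atoms are false.

The semantics borrows from planning axioms (Thiébaux, Hoffmann, and Nebel 2005) and prioritized defaults (Brewka 1994). Fix a state and an action. Given a set $E$ of ground event literals, a body *holds* if its state literals are true and its event literals belong to $E$. An atom is *undecided* if neither it nor its negation belongs to $E$. Define:

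- $E_0$ is the closure of $\emptyset$ under the axioms.
- $E_i$ is obtained from $E_{i-1}$ by adding the heads of all ground instances of $d_i$ whose body holds and whose head atom is undecided in $E_{i-1}$, and then closing under the axioms.

We assume that domains are well formed in the following sense. For each action and each state reachable in a legal instance, $E_m$ contains exactly one literal for each event atom. Its $\mathit{next}$ atoms give the next frame $(G_\kappa)$. For mobile $\kappa$, its $\mathit{move}$ atoms describe a motion of speed $s_\kappa$ from $F_\kappa$ to $G_\kappa$. The true $\mathit{last}$ atoms of the next state are the atoms $\mathit{last}_{\kappa,v}(p+v)$ with $\mathit{move}_{\kappa,v}(p)\in E_m$.

**Example: STRIPS+.** Take a schema without explicit arguments whose precondition is a short conjunction of color literals and adjacencies. Each effect becomes an axiom with the precondition and the action label as its body. Two defaults per color express that other cells stay as they are. All colors can be scenery.

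**Example: Sokoban with arbitrary shapes.** Consider the action that pushes in direction $v$. We omit its label from the bodies, and write $m_\kappa$ for $\mathit{move}_{\kappa,v}$. For mobile colors $\kappa,\kappa'$, let $u=v$, or let $\kappa=\kappa'$ and $u\in\{\pm e_1,\pm e_2\}$. The axioms

$$
\begin{aligned}
m_\kappa(x)\wedge\kappa'(x+u)&\to m_{\kappa'}(x+u),\\
\kappa(x)\wedge\kappa'(x+u)\wedge\neg m_{\kappa'}(x+u)&\to\neg m_\kappa(x),\\
\kappa(x)\wedge\mathit{wall}(x+v)&\to\neg m_\kappa(x)
\end{aligned}
$$

propagate motion forward and blocking backward. The first default is $\mathit{agent}(x)\to m_{\mathit{agent}}(x)$. The remaining rules keep the other cells in place and draw the next frame. One domain of width 5 thus covers all shapes and all chains of boxes.

**Example: Breakout.** An early default such as $\mathit{last}_{\mathit{ball},(1,1)}(x)\wedge\mathit{wall}(x+e_1)\to\mathit{move}_{\mathit{ball},(-1,1)}(x)$ starts a bounce, and an axiom spreads it over the ball. A later default $\mathit{last}_{\mathit{ball},v}(x)\to\mathit{move}_{\mathit{ball},v}(x)$ expresses inertia. Bricks are scenery, and $\neg\mathit{next}_{\mathit{brick}}$ spreads through a brick from the cell that is hit. Here a single frame does not determine the state.

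## 5 The Learning Task

### 5.1 Regular Domains

Let $\varphi$ be a motion of speed $s$. The *window* of $c\in F^\circ$ is $W(c)=\{p\in F^\circ:\|p-c\|\le4s\}$. A window on which $\varphi$ is not constant is a *contact*.

**Definition 3.** The motion $\varphi$ is *regular* if it satisfies four conditions.

1. **Persistence:** No vanishing cell is within distance $s$ of $G$, and no appearing cell is within distance $s$ of $F$.
2. **Pairs:** $\varphi$ takes only two values on each contact.
3. **Thickness:** Each cell of a contact lies in a $(4s+1)\times(4s+1)$ square of cells of $F^\circ$ on which $\varphi$ is constant.
4. **Solidity:** Distinct cells $p,q$ of a contact do not overlap on their way. That is, $\|(p+\theta\varphi(p))-(q+\theta\varphi(q))\|\ge1$ for all real $0\le\theta\le1$.

A domain is *regular* if, in all reachable transitions, the motion of each mobile color $\kappa$ is regular for the speed $s_\kappa$.

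The conditions apply to each color separately. The last three say nothing about bodies of different colors, bodies that are far apart, or bodies that move together. The ball in Breakout can therefore have any size. The Sokoban domain is regular when its shapes are unions of $5\times5$ squares, which may overlap. Any number of velocities from $V_s$ can occur in one frame.

### 5.2 Task

We use the mistake-bound model (Littlestone 1988).

**Definition 4 (Learning task).** The learner is given $C$, $\mathcal A$, and the bounds $s,r,w\ge1$. It is not told which colors are mobile or what their speeds are. It follows an arbitrary sequence of traces, each starting in the initial state of a legal instance of a hidden domain. At each step it sees the frame and the action label, predicts the next frame, and then sees that frame. A *mistake* is a prediction that is wrong in some cell.

Let $N$ be the number of rules of width $w$ over the learner's vocabulary, defined in Section 6.2. For fixed $w$,

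$$N=O\big((|\mathcal A|+|C|s^3r^2+r^4)^w\big).$$

The *size* of a domain is the length of its vocabulary and rules plus $s+r$.

## 6 The Learning Algorithm

The algorithm has two parts. SWEEP recovers the motion after a transition has been seen. DEMOTE uses the recovered motion to correct the rules.

### 6.1 Recovering the Motion

Write $\ell(p)=p_1+p_2$. Let $p\prec q$ if $\ell(p)<\ell(q)$, or if $\ell(p)=\ell(q)$ and $p_1<q_1$. This total order is invariant under translation, and "greatest" always refers to it.

SWEEP visits the cells in decreasing order. The difficult case is when exactly one velocity $b$ has been found nearby. The current cell may then continue the known body, or be the first corner of a second body that touches it. The algorithm subtracts $b$ from all velocities and examines short horizontal and vertical segments. Thickness guarantees that certain segments inside the known body are full. Solidity guarantees that the corresponding segments for a new body have a gap.

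> **Algorithm 1: SWEEP$(F,G,s)$**
>
> Simultaneously remove from $F$ the cells farther than $s$ from $G$, and from $G$ the cells farther than $s$ from $F$.
>
> Visit the cells of $F$ in decreasing order. Translate both images so that the current cell is $0$. Let $K$ be the set of velocities already assigned to cells of norm at most $4s$. Call $v\in V_s\cap G$ *free* if no cell has yet been sent to $v$. Assign a velocity to $0$ as follows.
>
> 1. If $K=\emptyset$, assign the greatest free vector.
> 2. If $|K|=2$, assign the greatest free vector in $K$.
> 3. If $K=\{b\}$, let $H=G-b$, $U=V_s-b$, and $T=\{t\in(U\cap H)\setminus F: t\succ0\}$.
>    - (a) If $T\neq\emptyset$, let $t$ be its greatest element. If there is an $i$ with $t_i<0$ and $\{je_i:0\le j\le\ell(t)+1\}\subseteq H$, assign $b$. Otherwise assign $b+t$.
>    - (b) If $T=\emptyset$ and $0\in H$, assign $b$.
>    - (c) If $T=\emptyset$ and $0\notin H$, assign $b+q$ for the greatest $q\in U\cap H$ with $q\prec0$ that is not backed. Here $q$ is *backed* if there is an $i$ with $q_i>0$ and $\{q+je_i:0\le j\le1-\ell(q)\}\subseteq F$.
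>
> If $|K|>2$ or a required vector does not exist, return the empty map.

**Theorem 1.** *For all finite $F,G\subseteq\mathbb Z^2$ and $s\ge1$, there is at most one regular motion of speed $s$ from $F$ to $G$. If there is one, SWEEP returns it. SWEEP uses $O(s^3(|F|+|G|))$ cell lookups.*

*Proof.* Each cell requires the inspection of $O(s^2)$ cells and segments of length $O(s)$, which gives the cost. Let $\varphi$ be a regular motion. We show that SWEEP returns $\varphi$, and uniqueness follows.

By persistence, the first step removes exactly the cells that vanish or appear. So assume that $p\mapsto p+\varphi(p)$ is a bijection from $F$ to $G$. Assume inductively that the current cell is $0$ and that all cells $p\succ0$ have the correct velocity. Put $W=W(0)$. Then $K=\{\varphi(p):p\in W,\ p\succ0\}$, and $|K|\le2$ by the pairs condition. The vector $\varphi(0)$ is free, and the source of each cell of $V_s\cap G$ has norm at most $2s$.

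We first record three facts that hold when $W$ is a contact. For $p,q\in W$, solidity with $\theta$ near $0$ and near $1$ gives

$$q=p+e_i\ \Longrightarrow\ (\varphi(p)-\varphi(q))_i\le0,\tag{1}$$

$$q+\varphi(q)=p+\varphi(p)+e_i\ \Longrightarrow\ (\varphi(p)-\varphi(q))_i\ge0.\tag{2}$$

For $p\in W$, fix a square $Q(p)\ni p$ as in the thickness condition. Then

$$\|p\|\le2s,\ \varphi(p)\notin K\ \Longrightarrow\ Q(p)\supseteq[-p_2-4s,\,p_1]\times[-p_1-4s,\,p_2].\tag{3}$$

To see this, note that $\varphi(p)\notin K$ implies $\ell(p)\le0$. The cells $(1-p_2,p_2)$ and $(p_1,1-p_1)$ thus lie to the right of $p$ and above $p$. Both are $\succ0$ and have norm at most $2s+1\le4s$. Neither is in $Q(p)$, or $\varphi(p)$ would be in $K$. So the last column of $Q(p)$ is at most $-p_2$, and its top row is at most $-p_1$. As its side is $4s+1$, (3) follows.

**Case 1: $K=\emptyset$.** All cells of $F$ of norm at most $2s$ have the velocity $a=\varphi(0)$. This is immediate if $W$ is not a contact. Otherwise, by (3), their squares all contain $(-2s,-2s)$. Hence each free $v$ has source $v-a\preceq0$, and $a$ is the greatest free vector.

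**Case 2: $K=\{a,b\}$ with $a\succ b$.** All velocities in $W$ are in $K$. If $a$ is free, its source is $0$ or $a-b$. The latter is excluded since $a-b\succ0$, so $\varphi(0)=a$. If $a$ is not free, then $\varphi(0)=b$.

**Case 3: $K=\{b\}$.** Call $p\in F$ *still* if $\varphi(p)=b$, and *moving* otherwise. The map $\psi(p)=p+\varphi(p)-b$ is a bijection from $F$ to $H$ that fixes exactly the still cells. Thus a still cell belongs to $H$ and is not the image of a moving cell.

All cells of $W$ that are $\succ0$ are still. If $W$ contains a moving cell, then it is a contact, and $\psi$ translates all its moving cells by one vector $a\in U\setminus\{0\}$. Vectors in $U$ have norm at most $2s$. So if $h\in H$ and $\|h\|\le2s$, then $\psi^{-1}(h)\in W$, and

$$h\text{ is still, or }\psi^{-1}(h)=h-a\text{ is moving and }h\preceq a.\tag{4}$$

Moreover,

$$\text{if }0\text{ is moving and }a\succ0,\text{ then }a\in T.\tag{5}$$

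Indeed, $a=\psi(0)$ is in $U\cap H$ and is not still. Since $a\succ0$ and $\|a\|\le 2s$, it cannot be in $F$.

*Case 3(a).* As $t\notin F$, (4) shows that $p=t-a$ is moving and that $a\succeq t\succ0$. The cell $p$ is the source of $t+b\in V_s$, so $\|p\|\le2s$. By (3), every cell of the nonempty rectangle

$$[a_1-p_2-4s,\,t_1]\times[a_2-p_1-4s,\,t_2]$$

is the image under $\psi$ of a moving cell. Both lower endpoints are at most $0$. Hence

$$[\min(t_1,0),t_1]\times[\min(t_2,0),t_2]\ \text{ contains no still cell.}\tag{6}$$

Suppose that $0$ is still. By (6), some $t_i$ is negative. The other coordinate is positive because $\ell(t)\ge0$, so $t_ie_i$ is not still, again by (6). The square $Q(0)$ consists of still cells, contains $0$, and avoids $t_ie_i$. It therefore contains $je_i$ for $0\le j\le t_i+4s+1$. Since $\ell(t)+1\le t_i+2s+1$, the tested segment lies in $H$, and SWEEP correctly assigns $b$.

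Suppose that $0$ is moving. Then $t=a$, by (5) and $t\preceq a$. We must show that the test fails. Assume that $a_i<0$ and that the segment lies in $H$. Its cells have norm at most $\ell(a)+1\le2s$, so (4) applies to them. The first cell, $0$, is not still, and hence is the image of a moving cell. The last cell is $\succ a$, and hence is still. So there are consecutive cells $h,h+e_i$ such that $h$ is the image of a moving cell of $W$ and $h+e_i$ is still. Then (2) gives $a_i\ge0$, a contradiction. SWEEP correctly assigns $b+a$.

*Case 3(b).* Let $T=\emptyset$. If $0$ is moving, then $a\prec0$ by (5), and so $0\notin H$ by (4). If $0$ is still, then $0\in H$. Thus $0$ is still exactly when $0\in H$, and SWEEP is correct in this case.

*Case 3(c).* By the preceding paragraph, $0$ is moving and $a\prec0$. By (3), all cells of $[-4s,0]^2$ are moving.

Let $q\in U\cap H$ be still, with $q\prec0$. Then some $q_i$ is positive, and the other coordinate lies in $[-2s,-1]$. The square $Q(q)$ contains $q$ and avoids the moving cell $q-q_ie_i$. It therefore contains $q+je_i$ for $0\le j\le4s+1-q_i$. Since $1-\ell(q)\le2s+1-q_i$, the cell $q$ is backed. By (4), every candidate that is not backed is thus $\preceq a$.

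It remains to show that the candidate $a$ is not backed. Assume that $a_i>0$ and that its segment lies in $F$. The cells of the segment have norm at most $2s+1$, so they are in $W$. The first cell is $a=\psi(0)$, which is not still. The last has $\ell=1$ and is still. So there is a moving cell $p\in W$ with $p+e_i\in W$ still. Then (1) gives $a_i\le0$, a contradiction. SWEEP correctly assigns $b+a$. ∎

### 6.2 Learning the Axioms and Defaults

The learner does not know the mobile colors or their speeds, so it tries all possibilities. Its vocabulary has predicates $\mathit{move}_{\kappa,\sigma,v}$ and $\mathit{last}_{\kappa,\sigma,v}$ for every color $\kappa$, speed $1\le\sigma\le s$, and $v\in V_\sigma$. The other predicates are as in Section 4. For the analysis, we identify the hidden predicates of a mobile color $\kappa$ with the copies for $\sigma=s_\kappa$.

After a transition from $(F_\kappa)$ to $(G_\kappa)$, the learner forms a complete and consistent set $E^*$ of event literals. The $\mathit{next}$ literals are read from the new frame. The atom $\mathit{move}_{\kappa,\sigma,v}(p)$ is true exactly when SWEEP$(F_\kappa,G_\kappa,\sigma)$ assigns $v$ to $p$. These atoms also supply the $\mathit{last}$ atoms for the following step. The copies for scenery colors and wrong speeds may receive meaningless values, which the proof allows for.

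The learned model is a set $X$ of axioms together with a *rank* $\lambda(d)$ for every possible default $d$. Given a set $E$ of literals, a ground rule is *enabled* if its body holds and its head atom is undecided.

> **Algorithm 2: DEMOTE**
>
> Initially, $X$ contains all rules of width $w$, and every rule of width $w$ without event literals in its body is also a default of rank 1.
>
> **Predict.** Set $E=\emptyset$. While some $\mathit{next}$ atom is undecided, add to $E$ the head of one enabled ground rule. Choose an axiom of $X$ if possible, and otherwise a default of least rank. Break ties in a fixed way. Output the frame given by the $\mathit{next}$ atoms of $E$.
>
> **Update.** Compute $E^*$. If the prediction was wrong, find the first literal added to $E$ that is not in $E^*$. If an axiom added it, remove that lifted axiom from $X$. If a default added it, increase the rank of that lifted default by one.

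The prediction loop terminates. Each iteration decides one atom, and a default with empty body is enabled for every undecided atom.

### 6.3 Properties

**Theorem 2.** *Fix $w$, and let the hidden domain be a regular grid domain of width $w$ with $m$ defaults. On every sequence of traces from its legal instances, DEMOTE makes at most*

$$B=(m+1)N$$

*mistakes. Each step takes time polynomial in $N$ and the size of the current screen.*

*Proof.* There are at most $N|\Omega|^w$ ground rules, and each iteration of the prediction loop decides a new atom. With Theorem 1, this gives the time bound.

Consider any step. The learner's state atoms agree with the true ones on the hidden vocabulary. This holds by definition at the start of a trace, and otherwise by Theorem 1 for the preceding transition. By Theorem 1 for the current transition, the restriction of $E^*$ to the hidden vocabulary is $E_m$.

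We maintain the following invariant: *$X$ contains all hidden axioms, and $\lambda(d_i)\le i$ for every hidden default $d_i$.* It holds initially.

*Claim.* Suppose that during a prediction $E\subseteq E^*$, and that no hidden axiom and none of $d_1,\dots,d_j$ has an enabled instance. Then $E_j\subseteq E$.

We use induction on the order in which the literals enter $E_j$. Each one is the head of an instance of a hidden axiom or of some $d_i$ with $i\le j$. The event literals in its body entered earlier, so they belong to $E$. The body thus holds, and since the instance is not enabled, its head atom is decided in $E$. Both $E$ and $E_j$ are contained in the consistent set $E^*$, so the head itself is in $E$. This proves the claim.

Now suppose that a mistake occurs. Some literal added during the prediction is then outside $E^*$. Let $E\subseteq E^*$ be the set just before the first such literal was added, and let $\rho$ be the rule that added it.

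If $\rho$ was used as an axiom, it is not a hidden axiom. Otherwise its body would hold in $E_m$, and its head would be in $E_m\subseteq E^*$. Removing $\rho$ therefore preserves the invariant.

If $\rho$ was used as a default of rank $j$, then no axiom of $X$ and no default of smaller rank was enabled. We draw two conclusions.

- First, $j\le m$. Otherwise the invariant and the claim give $E_m\subseteq E$, and the loop would already have stopped.
- Second, $\rho\ne d_j$. The invariant and the claim give $E_{j-1}\subseteq E$, so the head atom was undecided in $E_{j-1}$. If $\rho$ were $d_j$, its head would be in $E_j\subseteq E^*$.

By the second conclusion, increasing the rank of $\rho$ preserves the invariant. By the first, no rank is increased more than $m$ times. Each mistake removes one of $N$ axioms or increases one of at most $N$ ranks, so there are at most $N+mN$ mistakes. ∎

The learned model can be used as a simulator by running SWEEP on its own predicted frames. If it makes no mistake on a trace, it reproduces the trace from the first frame and the action labels.

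**Corollary 1.** *Under the assumptions of Theorem 2:*

1. *There is a sequence of at most $B$ traces after which the learned model reproduces every trace of every legal instance.*
2. *Let finite traces be drawn independently from any distribution, and let $k=\lceil\varepsilon^{-1}\ln((B+1)/\delta)\rceil$. Stop after $k$ consecutive traces without a mistake. This takes at most $(B+1)k$ traces. With probability at least $1-\delta$, the resulting model reproduces a whole fresh trace with probability at least $1-\varepsilon$.*

*Proof.* For the first part, keep supplying a trace on which the current model errs. Each such trace causes a mistake. The second part is the standard conversion (Angluin 1988). At most $B+1$ models are tested, and one with error above $\varepsilon$ passes $k$ fresh traces with probability at most $e^{-\varepsilon k}\le\delta/(B+1)$. ∎

Occasional irregular motions can be tolerated if $B$ is known. Reset $X$ and $\lambda$ after every $B+1$ mistakes. By the proof of Theorem 2, each completed period contains a transition that is irregular or directly follows an irregular one. So $g$ irregular transitions lead to fewer than $(2g+1)(B+1)$ mistakes.

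The exponent must grow with $w$. Take only scenery colors, with defaults that make all events false. For each set of $w-1$ colors other than $\mathit{out}$, a domain may or may not contain the axiom

$$\kappa_1(x_1)\wedge\dots\wedge\kappa_{w-1}(x_{w-1})\to\mathit{next}_{\mathit{out}}(x_1).$$

A frame showing exactly these colors tests this axiom alone. For $w\ge2$, any deterministic learner can thus be forced to make $\binom{|C|-1}{w-1}$ mistakes.

## 7 Analysis of the Four Conditions

Call a possibly randomized learner *polynomial* if it meets two requirements. Its time per step is polynomial in the domain size, the largest screen size, and the number of steps so far. Its expected total number of mistakes is polynomial in the first two of these. This asks for less than Theorem 2 provides.

**Theorem 3.** *Assume that one-way functions exist, and fix $s\ge1$. Change Definition 3 in any one of the following ways, keeping the other three conditions:*

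1. *drop persistence;*
2. *allow three velocities in a contact;*
3. *require squares of side $s$ instead of $4s+1$;*
4. *drop solidity.*

*Then the resulting class of grid domains has no polynomial learner. This holds already for width 6, one action, one mobile color, and an offset bound $r$ that depends only on $s$.*

An *ambiguous pair* consists of two motions $\varphi^0,\varphi^1$ of speed $s$, from the same $F$ to the same $G$, that assign different velocities to some cell $u_0$. We show first that any such pair causes hardness, and then construct one for each change.

**Lemma 1.** *Fix an ambiguous pair. Consider the domains of width 6, with one action and one mobile color, in which each motion is either the empty motion to the empty set, or a union of translates of $\varphi^0$ and $\varphi^1$ whose copies of $F\cup G$ are more than $4s$ apart. If one-way functions exist, these domains have no polynomial learner, for an $r$ that depends only on the pair.*

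*Proof.* We use the following result (Håstad et al. 1999; Goldreich, Goldwasser, and Micali 1986). If one-way functions exist, there is a keyed family of functions $f:\{0,1\}^k\to\{0,1\}$, with circuits of polynomial size, that no probabilistic polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

Take a circuit for $f$ with the key built in. Its nodes are $1,\dots,n$, where $n$ depends only on $k$. The first $k$ nodes are inputs, and node $n$ is the output. Each later node $i$ applies a binary Boolean function $g_i$ to two earlier nodes $j,j'$.

Translate the pair so that $F\cup G\subseteq[2,r]^2$ for a constant $r$. Let $z_i=(i(r+10s),0)$, and let the screen be the smallest rectangle containing all the boxes $z_i+[0,r]^2$. There is one legal instance for each input $\xi\in\{0,1\}^k$. In it, the mobile color occupies $\bigcup_i(z_i+F)$, and a scenery color $\mu_i$ marks $z_i$. A scenery color $\mathit{on}$ marks $z_i+e_1$ for each input node with $\xi_i=1$.

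The value of node $i$ will be the choice of motion in its copy of $F$. Omit the mobile color from subscripts, and write

$$\mathit{val}_i^\beta(x)\ :=\ \mu_i(x)\wedge\mathit{move}_{\varphi^\beta(u_0)}(x+u_0).$$

The axioms are the following. The first two are for input nodes, and the third is for the other nodes and all $\beta,\gamma\in\{0,1\}$. In these three, $u$ ranges over the cells where the motion in the head is defined.

$$
\begin{aligned}
\mu_i(x)\wedge\neg\mathit{on}(x+e_1)&\to\mathit{move}_{\varphi^0(u)}(x+u),\\
\mu_i(x)\wedge\mathit{on}(x+e_1)&\to\mathit{move}_{\varphi^1(u)}(x+u),\\
\mu_i(x)\wedge\mathit{val}_j^\beta(y)\wedge\mathit{val}_{j'}^\gamma(y')&\to\mathit{move}_{\varphi^{g_i(\beta,\gamma)}(u)}(x+u),\\
\mu_i(x)&\to\mathit{next}(x+u)\qquad(u\in G,\ 1\le i\le n),\\
\mathit{val}_n^1(x)&\to\mathit{next}_{\mathit{on}}(x).
\end{aligned}
$$

The defaults make all remaining event atoms false. They trigger no axiom, since no body has a negative event literal.

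By induction on $i$, copy $i$ performs $\varphi^\beta$, where $\beta$ is the value of node $i$ on $\xi$. The step uses $\varphi^0(u_0)\ne\varphi^1(u_0)$, which makes exactly one of $\mathit{val}_j^0(z_j)$ and $\mathit{val}_j^1(z_j)$ true. The next frame consists of $\bigcup_i(z_i+G)$, together with $\mathit{on}$ at $z_n$ exactly when $f(\xi)=1$. It has no markers, so all later frames are empty. The domain is thus well formed, has polynomial size, and belongs to the stated class.

Its vocabulary and its one-step traces can be produced from an oracle for $f$. Suppose that a polynomial learner makes at most $P(k)$ expected mistakes on these domains. Run it, within its time bound, on the one-step traces for $R=12P(k)+k$ distinct inputs. For the keyed function, Markov's inequality shows that it makes fewer than $R/4$ mistakes with probability at least $2/3$. For a random function, each prediction is wrong with conditional probability at least $1/2$, so the same event has probability at most $e^{-R/8}$. This distinguishes the two oracles. ∎

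*Proof of Theorem 3.* Each of the four conditions is preserved under the unions in Lemma 1, and the empty motion to the empty set is regular. It suffices to give an ambiguous pair that satisfies each changed definition. Let $M=20s$. In the last three pairs no cell appears or vanishes, so persistence holds.

**Persistence.** Let $F=G=[1,M]^2$. In $\varphi^0$ all cells rest. In $\varphi^1$ the last column vanishes, the other cells move by $e_1$, and the first column appears. Neither motion has a contact.

**Pairs.** Let $F$ consist of $[0,M]^2\setminus\{(M,0),(0,M)\}$ and four outer rectangles, which have the same velocities in both motions:

| Rectangle | Cells | Velocity |
|---|---|---|
| bottom | $[0,M-1]\times[-M,-1]$ | $e_1$ |
| left | $[-M,-1]\times[0,M-1]$ | $e_2$ |
| top | $[1,M]\times[M+1,2M]$ | $-e_1$ |
| right | $[M+1,2M]\times[1,M]$ | $-e_2$ |

In $\varphi^0$, the row $[0,M-1]\times\{0\}$ moves with the bottom rectangle, the row $[1,M]\times\{M\}$ moves with the top one, and $[0,M]\times[1,M-1]$ rests. The motion $\varphi^1$ is obtained by exchanging the two coordinates. Both send the central part onto $[0,M]^2\setminus\{(0,0),(M,M)\}$, and they differ at $(0,0)$.

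In each motion, the five sets of constant velocity are rectangles with sides at least $M-1$, so thickness holds. In $\varphi^0$, the bottom, central, and top rectangles keep to their own rows and stay within the columns $[0,M]$. The left and right ones keep to their own columns, outside this range. So $\varphi^0$ is solid, and $\varphi^1$ is solid by symmetry. Opposite rectangles are at distance at least $M>8s$, so a window sees at most three velocities.

**Thickness.** Let $Q=[0,s-1]^2$ and $F=Q\cup(Q+(s,s))$. In $\varphi^0$ the two squares move by $se_1$ and $-se_1$. In $\varphi^1$ they move by $se_2$ and $-se_2$. Both motions end in $(Q+se_1)\cup(Q+se_2)$ and use two velocities. Both are solid, since the squares keep to disjoint rows or disjoint columns.

**Solidity.** Let

$$S=[-M,M-1]\times[2M,3M-1],\qquad P=\{p\in[M,5M]\times[M+1,5M]:\ell(p)\ge3M\}.$$

Let $F$ be the union of the four images of $S\cup P$ under the powers of the rotation $(x,y)\mapsto(y,-x)$. It consists of eight disjoint pieces in cyclic order. In $\varphi^0$, the piece $S$ moves by $(1,0)$, the piece $P$ moves by $(1,-1)$, and the rotated pieces move with the rotated velocities.

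Put $h(x,y)=\max(|x|-M,0)+\max(|y|-M,0)$, and let $\Gamma=\{p:M\le h(p)<2M\}$. This octagonal ring is the union of the rotations of $S\cup\{p\in P:\ell(p)<4M\}$. On each octagon $\{h=j\}$ of the ring, $\varphi^0$ sends every cell to its clockwise successor, so it permutes $\Gamma$. The four parts of $F\setminus\Gamma$ are sent into different open quadrants, with $h\ge2M$. Hence $\varphi^0$ is a motion onto some set $G$.

Let $\varphi^1$ be $0$ on $\Gamma$ and agree with $\varphi^0$ elsewhere. It is a different motion onto the same $G$.

Two of the eight pieces that are not consecutive are at distance at least $M$. A window therefore meets at most two pieces, and at most one rotation of $P$. This gives the pairs condition for both motions.

For thickness, $S$ is a $2M\times M$ rectangle. A cell $(x,y)$ of $P$ lies in the $M\times M$ square with lower left corner $(\min(x,4M+1),\min(y,4M+1))$. This square is contained in $P$, and it avoids $\Gamma$ if the cell does. Finally, for $p\in\Gamma$, take a square of side $4s+1$ with a corner at $p$. Extend it away from both axes if $h(p)<3M/2$, and toward them otherwise. On this square, $h$ lies in $[h(p),h(p)+8s]$ or in $[h(p)-8s,h(p)]$, respectively. Since $8s<M/2$, the square is contained in $\Gamma$. ∎

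## 8 Conclusions

Regular grid domains of fixed width can be learned from pixels and action labels in polynomial time, with a number of mistakes that does not depend on the instances. The learner needs no object detector. Two frames determine the velocities, and the axioms that tie velocities together take the place of object definitions. Under the existence of one-way functions, none of the four regularity conditions can be dropped, because a single ambiguous pattern can be repeated to hide an arbitrary computation.

This answers the question of Jansen, Gösgens, and Geffner for a class that includes arbitrary thick shapes, chains of pushed objects, simultaneous motion, and hidden velocities. It does not cover Atari games in general. Occlusion, noise, and hidden state other than the last velocities are outside the model. The learned program is lifted but contains redundant rules, and the polynomial $N$ is large for realistic widths. We report no experiments.

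One question left open is which forms of occlusion can be allowed. Lemma 1 suggests that an occluder should not be able to conceal a choice between two motions. Thick objects that are only partly covered may meet this requirement.
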